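# A short proof that universal automata can be inferred from membership and equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Björklund, Fernau and Kasprzik state that the universal automaton of a regular language over $\Sigma$ can be learned with at most $\max\{1,|\Sigma|n^3\}$ equivalence queries and polynomially many membership queries, where $n$ is its number of states. We give a short, self-contained proof in which $n$ equivalence queries suffice. Every hypothesis is a universal automaton with at most $n$ states, and the running time is polynomial in $n$, $|\Sigma|$ and the length of the counterexamples. We keep their hypothesis construction, but prepare the observation table by closing its rows and its columns. Some change to this step is necessary, since the original procedure can stop at an automaton that is not universal.

## 1. Introduction

### Grammatical Inference

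Many algorithms in grammatical inference collect their knowledge of an unknown language $L$ in an *observation table*. This is a finite part of the infinite matrix whose entry at $(u,v)$ tells whether $uv\in L$. The analysis of such an algorithm has two tasks: to identify the automaton obtained from a table, and to show that every wrong conjecture leads to progress.

### Learning Models

We use the *minimally adequate teacher* (MAT) of Angluin (1987). In a *membership query* (MQ), the learner asks whether a word lies in $L$. In an *equivalence query* (EQ), it submits an automaton. The teacher either confirms that the automaton accepts $L$ or returns an arbitrary word on which it errs.

### Learning Objects

The object to be learned is the *universal automaton* $\mathcal U_L$, whose states are the maximal all-one rectangles of the matrix above (Conway, 1971; Lombardy and Sakarovitch, 2008). A MAT learner for it was proposed by Björklund, Fernau and Kasprzik (n.d.), cited below as BFK. Their main result, Theorem 33, states that $\mathcal U_L$ is found after at most $\max\{1,|\Sigma|n^3\}$ EQs, where $n$ is the number of its states. They also state that every hypothesis is the universal automaton of its own language (Theorem 26), and that $O(n^{12})$ MQs suffice when counterexamples have length at most $n$ (Remark 34). Their argument goes through factor covers, two conditions on tables called stability and saturation, and several inductions on the pasts and futures of states.

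### Motivation and Results

We obtain all of these guarantees, with at most $n$ EQs, from one observation. Suppose that a table is closed in Angluin's sense, both in its rows and in its columns. Then there is a language $K$ whose infinite matrix is just the table with rows and columns repeated. Repetition does not affect maximal rectangles, so the automaton of the table is $\mathcal U_K$. Progress can then be measured by counting rows, as for deterministic automata.

Our learner is that of BFK with one closing procedure in place of their `MakeStable` and `MakeSaturated`. A modification cannot be avoided: Appendix 7.1 shows that their Theorems 26 and 33 fail for the procedure as printed. The proof itself does not depend on the appendix.

The ingredients have precedents. Okudono et al. (2024) close both the rows and the columns of a table to learn weighted automata. Maximal rectangles in the matrix of distinct rows and columns of a language go back to Kameda and Weiner (1970). Our analysis of counterexamples is that of Rivest and Schapire (1993). Section 6 describes these connections.

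## 2. Preliminaries

### 2.1. Finite-State Automata

The alphabet $\Sigma$ is finite and non-empty, and $\varepsilon$ is the empty word. Automata are non-deterministic and may have several initial states. A DFA is a total deterministic finite automaton. We identify a language $L$ with its characteristic function, so that $L(w)\in\{0,1\}$. The *residual* of $L$ by $u$ is $u^{-1}L=\{v\mid uv\in L\}$.

### 2.2. Factors of a Language and Universal Automata

We order pairs of sets by componentwise inclusion. The *subfactors* of $L$ are the pairs $\langle X,Y\rangle$ of languages with $XY\subseteq L$, and the *factors* are the maximal subfactors. Every subfactor lies below a factor: enlarge first $X$ and then $Y$ as far as possible. Empty components are allowed; Remark 9 treats the convention that excludes them.

The *universal automaton* $\mathcal U_L$ has the factors of $L$ as its states. A state $\langle X,Y\rangle$ is initial if $\varepsilon\in X$ and accepting if $\varepsilon\in Y$. For $a\in\Sigma$, it has an $a$-transition to $\langle X',Y'\rangle$ if $XaY'\subseteq L$.

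A factor is determined by its second component, which is an intersection of residuals. Hence $\mathcal U_L$ is finite when $L$ is regular. We include the proof of the following standard fact.

**Lemma 1** *For every language $L$, the automaton $\mathcal U_L$ accepts $L$.*

**Proof** If there is an $a$-transition from $\langle X,Y\rangle$ to $\langle X',Y'\rangle$, then $Xa\subseteq X'$ by maximality. So a word leading from an initial state to $\langle X,Y\rangle$ lies in $X$, and it lies in $L$ if $\varepsilon\in Y$.

Conversely, let $w\in L$. For each prefix $u$ of $w$, take a factor above $\langle\{u\},u^{-1}L\rangle$. Its second component is $u^{-1}L$. Since $a\cdot(ua)^{-1}L\subseteq u^{-1}L$, these factors form an accepting run on $w$. ■

### 2.3. Observation tables

From now on, $L$ is the regular target language and $n$ is the number of states of $\mathcal U_L$.

A *table* is a pair $T=\langle S,E\rangle$ of finite sets of words, both containing $\varepsilon$, where $S$ is prefix-closed and $E$ is suffix-closed. Its entries are the values $L(se)$ for $s\in S$ and $e\in E$. For arbitrary words $u$ and $v$, put

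$$\mathit{row}_E(u)=\{e\in E\mid ue\in L\},\qquad \mathit{col}_S(v)=\{s\in S\mid sv\in L\}.$$

The *rows of $T$* are the sets $\mathit{row}_E(s)$ with $s\in S$, and its *columns* are the sets $\mathit{col}_S(e)$ with $e\in E$. We write $r(T)$ and $c(T)$ for the numbers of distinct rows and columns.

A table $T'=\langle S',E'\rangle$ *extends* $T$ if $S\subseteq S'$ and $E\subseteq E'$. Every row of $T$ is then the intersection of a row of $T'$ with $E$. Thus $r(T')\ge r(T)$, and the inequality is strict if two distinct rows of $T'$ have the same intersection with $E$. The same applies to columns.

## 3. Factors of tables

The following construction is that of BFK (Definitions 10 and 12).

**Definition 2 (Automaton of a table)** *The* subfactors *of $T=\langle S,E\rangle$ are the pairs $\langle X,Y\rangle$ with $X\subseteq S$, $Y\subseteq E$ and $XY\subseteq L$. The maximal ones are the* factors *of $T$ and form the set $\mathit{fac}(T)$. The automaton $\mathcal A_T$ has state set $\mathit{fac}(T)$. Its initial states, accepting states and transitions are given by the same conditions as for $\mathcal U_L$, namely $\varepsilon\in X$, $\varepsilon\in Y$ and $XaY'\subseteq L$.*

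**Lemma 3** *The map $\langle X,Y\rangle\mapsto Y$ is a bijection from $\mathit{fac}(T)$ to the set of intersections of rows of $T$, the empty intersection being $E$. Moreover, $r(T),c(T)\le|\mathit{fac}(T)|\le n$.*

**Proof** A pair $\langle X,Y\rangle$ is a factor of $T$ exactly when

$$Y=\bigcap_{s\in X}\mathit{row}_E(s)\quad\text{and}\quad X=\{s\in S\mid Y\subseteq \mathit{row}_E(s)\}.$$

If $Y$ is any intersection of rows, then the set $X$ defined by the second equation satisfies the first. This gives the bijection, and with it $r(T)\le|\mathit{fac}(T)|$. The bound on $c(T)$ is symmetric.

Each factor of $T$ lies below some factor $\langle U,V\rangle$ of $L$, and by maximality it equals $\langle U\cap S,V\cap E\rangle$. Hence $|\mathit{fac}(T)|\le n$. ■

## 4. Properties of hypotheses

**Definition 4** *A table $T=\langle S,E\rangle$ is* doubly closed *if, for all $s\in S$, $a\in\Sigma$ and $e\in E$, the set $\mathit{row}_E(sa)$ is a row of $T$ and the set $\mathit{col}_S(ae)$ is a column of $T$.*

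Throughout this section, $T$ is doubly closed. We define maps $\lambda:\Sigma^*\to S$ and $\rho:\Sigma^*\to E$ by $\lambda(\varepsilon)=\rho(\varepsilon)=\varepsilon$ and the following rules.

- $\lambda(ua)$ is a word of $S$ with the same row as $\lambda(u)a$. We take $\lambda(u)a$ itself if it lies in $S$.
- $\rho(av)$ is a word of $E$ with the same column as $a\rho(v)$. We take $a\rho(v)$ itself if it lies in $E$.

Since $S$ is prefix-closed, $\lambda$ fixes every word of $S$. Likewise, $\rho$ fixes every word of $E$. In particular, both maps are onto.

**Lemma 5** *There is a language $K$ such that, for all $u,v\in\Sigma^*$ and $x\in\Sigma\cup\{\varepsilon\}$,*

$$K(uxv)=L\big(\lambda(u)\,x\,\rho(v)\big).\tag{1}$$

**Proof** Let $a\in\Sigma$. Because $\rho(v)\in E$ and $\lambda(u)\in S$, the two rules give

$$L\big(\lambda(ua)\,\rho(v)\big)=L\big(\lambda(u)\,a\,\rho(v)\big)=L\big(\lambda(u)\,\rho(av)\big).$$

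The outer terms show that moving a letter across the cut between $u$ and $v$ does not change $L(\lambda(u)\rho(v))$. This value therefore depends only on $uv$, and we call it $K(uv)$. That is (1) for $x=\varepsilon$. The middle term gives (1) for $x=a$. ■

**Theorem 6** *$\mathcal A_T$ is isomorphic to $\mathcal U_K$. In particular, $\mathcal A_T$ accepts $K$.*

**Proof** For $X\subseteq S$ and $Y\subseteq E$, let $\varphi\langle X,Y\rangle=\langle\lambda^{-1}(X),\rho^{-1}(Y)\rangle$. Since $\lambda$ and $\rho$ are onto, $\varphi$ preserves and reflects inclusion, and (1) yields

$$XxY\subseteq L\iff \lambda^{-1}(X)\,x\,\rho^{-1}(Y)\subseteq K\qquad\text{for }x\in\Sigma\cup\{\varepsilon\}.\tag{2}$$

By (2) with $x=\varepsilon$, the map $\varphi$ embeds the ordered set of subfactors of $T$ into that of $K$. Every subfactor $\langle U,V\rangle$ of $K$ lies below a member of the image, because $\langle\lambda(U),\rho(V)\rangle$ is a subfactor of $T$ by (1). Hence $\varphi$ restricts to a bijection between the maximal elements, that is, between the states of $\mathcal A_T$ and those of $\mathcal U_K$.

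Initial and accepting states correspond because $\lambda(\varepsilon)=\rho(\varepsilon)=\varepsilon$. Transitions correspond by (2) with $x\in\Sigma$. The last claim follows from Lemma 1. ■

**Lemma 7** *Let $w$ be a counterexample to $\mathcal A_T$, and let $T'=\langle S',E'\rangle$ be a doubly closed extension of $T$ with $w\in E'$. Then $r(T')>r(T)$.*

**Proof** Consider the value $L(\lambda(u)v)$ for each way of writing $w=uv$. For $u=\varepsilon$ it is $L(w)$, and for $v=\varepsilon$ it is $K(w)$. These differ by Theorem 6. So we can write $w=uav$ with $a\in\Sigma$ and

$$L\big(\lambda(u)a\,v\big)\ne L\big(\lambda(ua)\,v\big).$$

Since $T'$ is doubly closed, both $\mathit{row}_{E'}(\lambda(u)a)$ and $\mathit{row}_{E'}(\lambda(ua))$ are rows of $T'$. They differ at $v$, which lies in $E'$ as a suffix of $w$. By the definition of $\lambda$, they have the same intersection with $E$. Hence $r(T')>r(T)$. ■

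## 5. Inference algorithm

The learner knows $\Sigma$. It obtains values of $L$ by MQs and stores the answers. The procedure `Close` applies the following steps, in any order, until neither is possible.

- Choose $sa\in S\Sigma$ such that $\mathit{row}_E(sa)$ is not a row of $T$, and add it to $S$.
- Choose $ae\in\Sigma E$ such that $\mathit{col}_S(ae)$ is not a column of $T$, and add it to $E$.

These steps keep $S$ prefix-closed and $E$ suffix-closed. When neither applies, $T$ is doubly closed.

**Initialization** Set $S=E=\{\varepsilon\}$.

**Loop** Run `Close` and submit $\mathcal A_T$. If the teacher accepts, return $\mathcal A_T$. Otherwise, add the prefixes of the counterexample to $S$ and its suffixes to $E$, and repeat.

**Theorem 8** *The learner returns $\mathcal U_L$, up to isomorphism, after at most $n\le\max\{1,|\Sigma|n^3\}$ EQs. Every hypothesis is the universal automaton of its own language and has at most $n$ states. If all counterexamples have length at most $m$, the learner asks at most $(|\Sigma|+1)\,n^2(m+1)^2$ MQs and runs in time polynomial in $n$, $m$ and $|\Sigma|$.*

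**Proof** The numbers $r(T)$ and $c(T)$ start at $1$, never decrease, and are at most $n$ by Lemma 3. The first step of `Close` increases $r(T)$, and the second increases $c(T)$. So each step is applied at most $n-1$ times in the entire run, and every call of `Close` terminates.

By Lemma 7, the table behind the $i$th hypothesis has at least $i$ distinct rows. Hence one of the first $n$ hypotheses is accepted. Every hypothesis has at most $n$ states by Lemma 3, and is the universal automaton of its language by Theorem 6. The accepted one is therefore $\mathcal U_L$.

There are at most $n-1$ counterexamples, and each adds at most $m$ words to each of $S$ and $E$. Thus $|S|,|E|\le n(m+1)$ throughout. Both `Close` and the construction of $\mathcal A_T$ query only words in $S(\Sigma\cup\{\varepsilon\})E$, which gives the bound on MQs.

The words in $S$ and $E$ have length less than $n(m+1)$, by prefix- and suffix-closure. To list the states of $\mathcal A_T$, start with the family $\{E\}$. For each row in turn, adjoin its intersections with the sets already listed. By Lemma 3, this finds the second components of all factors, and the family never has more than $n$ members. All remaining operations are direct comparisons of stored entries. ■

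**Remark 9** BFK admit empty components in their definition of a factor, but disregard them from their Remark 11 on. Their bound also holds under that convention. Let $n'$ be the number of factors of $L$ with both components non-empty, so that $n\le n'+2$. Delete the states with an empty component from all automata. The accepting runs built in Lemma 1 avoid these states, and the correspondences in Lemma 3 and Theorem 6 respect the deletion. So the hypotheses accept the same languages as before, are universal in the new sense, and have at most $n'$ states.

Each non-empty row gives a remaining state, so $r(T)\le n'+1$ and there are at most $n'+1$ EQs. This is at most $\max\{1,|\Sigma|n'^3\}$ unless $n'=1$ and $\Sigma=\{a\}$. In that case the first hypothesis is correct. It agrees with $L$ on $\varepsilon$ and $a$ by (1), and these two values determine the language of a unary automaton with at most one state.

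## 6. Discussion and Conclusions

### 6.1. Comparison With Other MAT Learners

The automaton $\mathcal A_T$ and the outer loop are taken from BFK. Their analysis follows the runs of this non-deterministic automaton, and measures progress by states gained and transitions lost. Here, identity (1) determines the whole automaton at once, and only rows are counted. The bound on EQs and the universality of the hypotheses are unaffected if the table is extended further before a call of `Close`. So the original learner is also repaired by keeping its two procedures, provided they terminate, and calling `Close` before each EQ.

Closedness and the counting of rows are due to Angluin (1987). Adding the suffixes of a counterexample as columns is due to Maler and Pnueli (1995), and the search for a breakpoint in Lemma 7 to Rivest and Schapire (1993).

The closest precedent for Definition 4 and Lemma 5 is the work of Okudono et al. (2024). They replace consistency by column-closedness for weighted automata over semirings, where new rows and columns must be linear combinations of old ones, and they prove that the hypothesis then agrees with the table. We require equality with a single old row or column. This is what makes the matrix of $K$ a mere repetition of the table.

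The distinct rows and columns of that matrix are essentially the matrix of Kameda and Weiner (1970) for $K$; see also Brzozowski and Tamm (2013). That repetitions do not affect maximal rectangles is familiar in formal concept analysis as clarification of a context (Ganter and Wille, 1999). Our contribution is to combine these ideas into Theorem 6 and the resulting proof.

### 6.2. Upper Bounds on the Number of Queries

For $m=O(n)$, Theorem 8 gives $O(|\Sigma|n^4)$ MQs, compared with the estimate $O(n^{12})$ of BFK.

Let $d$ be the number of residuals of $L$, which is the size of its minimal DFA. Since $r(T)\le d$, our learner in fact asks at most $d$ EQs. As seen in Lemma 1, every residual is the second component of a factor, so $d\le n$. The universal automaton is thus never exponentially smaller than the minimal DFA, contrary to Theorem 1 of BFK.

The inequality $d\le n$ suggests running Angluin's algorithm and converting its output, in the two-step style that Kasprzik (2010) uses for residual automata. That route relies on the analysis of Angluin's algorithm, and its hypotheses are DFA. One could convert each of them before submitting it. However, conversion can enlarge a DFA exponentially, and $d\le n$ gives no polynomial bound on the universal automata of the intermediate languages. Closing the columns supplies this bound.

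## 7. Appendix

### 7.1. A run on which the original learner fails

In our notation, Definitions 16 and 23 of BFK read as follows, where $x$ ranges over $\Sigma$.

- $T$ is *stable* if $\mathit{row}_E(s)\subseteq \mathit{row}_E(s')$ implies $\mathit{row}_E(sx)\subseteq \mathit{row}_E(s'x)$ for $s,s'\in S$, and $\mathit{col}_S(e)\subseteq \mathit{col}_S(e')$ implies $\mathit{col}_S(xe)\subseteq \mathit{col}_S(xe')$ for $e,e'\in E$.
- $T$ is *saturated* if every $x$-transition of $\mathcal A_T$ from $\langle X,Y\rangle$ to $\langle X',Y'\rangle$ satisfies $Xx\cap X'\ne\emptyset$ and $xY'\cap Y\ne\emptyset$.

Their two procedures leave a stable and saturated table unchanged.

Let $\Sigma=\{a,b\}$ and

$$L=\Sigma^*\setminus\{\varepsilon,a,ab\}=\{b,aa,aba,abb\}\,\Sigma^*.$$

The complements of the residuals of $L$ are $\{\varepsilon,a,ab\}$, $\{\varepsilon,b\}$, $\{\varepsilon\}$ and $\emptyset$. Taking unions yields one further set, $\{\varepsilon,a,b,ab\}$. So $\mathcal U_L$ has five states, none with an empty component.

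Since $\varepsilon\notin L$, the first hypothesis of BFK accepts nothing (see the proof of their Lemma 29). Let the teacher return $aabaab$. Then $S=\{\varepsilon,a\}\cup S_1$ and $E=\{\varepsilon,b,ab\}\cup E_1$, where

$$S_1=\{aa,aab,aaba,aabaa,aabaab\},\qquad E_1=\{aab,baab,abaab,aabaab\}.$$

We have $S_1\Sigma^*\subseteq L$ and $\Sigma^*E_1\subseteq L$. The table is

| | $\varepsilon$ | $b$ | $ab$ | $E_1$ |
|---|---|---|---|---|
| $\varepsilon$ | 0 | 1 | 0 | 1 |
| $a$ | 0 | 0 | 1 | 1 |
| $S_1$ | 1 | 1 | 1 | 1 |

and it has four factors:

$$
\begin{aligned}
p_0&=\langle S_1,\;E\rangle, & p_1&=\langle S_1\cup\{\varepsilon\},\;E_1\cup\{b\}\rangle,\\
p_2&=\langle S_1\cup\{a\},\;E_1\cup\{ab\}\rangle, & p_3&=\langle S,\;E_1\rangle.
\end{aligned}
$$

The initial states are $p_1$ and $p_3$, and the only accepting state is $p_0$.

*The table is stable.* For $s\ne s'$, the inclusion $\mathit{row}_E(s)\subseteq\mathit{row}_E(s')$ holds only if $s'\in S_1$, and then $\mathit{row}_E(s'x)=E$. For $e\ne e'$, the inclusion $\mathit{col}_S(e)\subseteq\mathit{col}_S(e')$ holds only if $e'\in E_1$ or $e=\varepsilon$. In the first case, $\mathit{col}_S(xe')=S$. In the second, the required inclusion follows from $L\Sigma^*\subseteq L$.

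*The table is saturated.* Every factor lies above $\langle S_1,E_1\rangle$. The words $aab\cdot a$ and $aa\cdot b$ show that $S_1x$ meets $S_1$ for both letters $x$. The words $a\cdot baab$ and $b\cdot aab$ show that $xE_1$ meets $E_1$.

*The automaton $\mathcal A_T$ accepts $L$.* The words $b$, $aa$, $aba$ and $abb$ have the accepting runs $p_1p_0$, $p_1p_2p_0$, $p_1p_2p_2p_0$ and $p_1p_2p_1p_0$, and $p_0$ loops on both letters. The word $\varepsilon$ is rejected because $p_0$ is not initial. Since $a,ab\notin L$, reading $a$ from an initial state can lead only to $p_2$ or $p_3$, and neither of these has a $b$-transition to $p_0$. So $a$ and $ab$ are rejected too.

The original learner therefore submits a four-state automaton to which no counterexample exists, although $\mathcal U_L$ has five states. This refutes Theorems 26 and 33 of BFK for the printed procedure. Their argument for Theorem 26 aims to show that every state of $\mathcal A_T$ gives a factor of its language, but does not show that every factor arises in this way.

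### 7.2. A run of our learner

The table above is not doubly closed, since $\mathit{row}_E(ab)=E\setminus\{\varepsilon\}$ is not one of its rows. This row corresponds to the missing state.

On the same target, the first call of `Close` can add $b$ to $S$, $b$ to $E$, $a$ to $S$, $a$ to $E$, $ab$ to $S$ and $aa$ to $E$, in this order. The result is the doubly closed table

| | $\varepsilon$ | $a$ | $b$ | $aa$ |
|---|---|---|---|---|
| $\varepsilon$ | 0 | 0 | 1 | 1 |
| $a$ | 0 | 1 | 0 | 1 |
| $b$ | 1 | 1 | 1 | 1 |
| $ab$ | 0 | 1 | 1 | 1 |

It has five factors. It also has as many distinct rows as $L$ has residuals, so by Lemma 7 no counterexample exists. The first hypothesis is $\mathcal U_L$.
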